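# Analysing extracted independent components as if they were observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** After independent component analysis (ICA) of a multivariate time series, the estimated components are usually tested, ordered and modelled as if they were the latent series. We justify this practice for arbitrary statistics. The sources are assumed to be stationary and short-range dependent, with finite Fisher information. This covers invertible ARMA-GARCH(1,1) processes with Gaussian innovations. First, for consistent and nondegenerate moment estimators such as gSOBI, the total variation distance between the law of an entire standardized component and that of the standardized source tends to zero. No randomization or efficiency is needed. Second, for estimators with the usual asymptotic expansion, an arbitrarily small random perturbation makes all componentwise analyses valid simultaneously. Third, we construct a randomized method whose components are jointly indistinguishable from the sources. It needs only second moments and no identifiability, so any number of Gaussian noise components is allowed. Valid univariate tests then identify the conditionally heteroscedastic components with exact asymptotic familywise error. The results hold up to order and signs, for fixed dimension and fixed source laws. We show that no method achieves the joint approximation uniformly over ARCH effects of order $n^{-1/2}$.

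*Keywords:* ARMA-GARCH Processes, Blind Source Separation, Fisher Information, Oracle Property, Total Variation, Volatility Clustering

## 1 Introduction

A main reason for applying ICA to time series is that the components can then be studied one at a time. Miettinen et al. (2018) give a typical example. They extract components with the generalized SOBI (gSOBI) estimator, which combines linear and quadratic autocovariances. They then test for autocorrelation, select ARMA models by AIC, test for volatility clustering, order the components and fit GARCH models. As in Hu and Tsay (2014), the aim is to find out which components are conditionally heteroscedastic. Their theory treats the unmixing matrix, and it treats the tests for an observed series. It does not treat the tests for estimated components, or models with several Gaussian noise components, where the unmixing matrix is not identifiable.

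The effect of estimation is traditionally worked out for one statistic at a time (Pierce, 1982). In this way Virta and Nordhausen (2021) test the dimension of a white noise subspace, and they note that their test cannot tell stochastic volatility from noise. Hallin et al. (2024) use dedicated resampling schemes to test the independent component model with iid data. A result for all statistics may seem impossible. The estimation error of a whole component has Euclidean norm of order one, and the estimated components satisfy exact equations which the sources almost surely violate.

In this paper we show that these equations are invisible in any single component. Under the assumptions of Section 2, and for the moment estimators of Section 4, no statistic can asymptotically distinguish an extracted component from its source (Theorem 1). After a small perturbation the same is true of all components analysed separately (Theorem 2). A new method removes both the restriction to separate analyses and the need for identifiability (Theorem 3).

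The closest earlier results restore the distribution of the data by adding calibrated noise to an efficient estimator. They include the random substitution of Durbin (1961), the posterior pivots of Johnson (2007), and the total variation bounds of Barber and Janson (2022) for parametric models. The last step of our new method uses this idea. Theorems 1 and 2 rest on a different mechanism and hold for inefficient estimators. The proofs borrow the box norm inequality of Gowers (2007), and the use of integration by parts to obtain total variation convergence, as in Nourdin and Poly (2013).

Section 2 gives the model, and Section 3 treats ARMA-GARCH sources. Standard estimators are studied in Section 4 and the new method in Section 5. Section 6 concerns tests for volatility clustering, and Section 7 concludes. All proofs are in the Appendix.

## 2 Independent component model

Let $p\ge2$ be fixed and
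$$\mathbf x_t=\boldsymbol\mu+\Omega\mathbf s_t,\qquad t\in\mathbb Z,$$
where $\Omega$ is invertible. The sources $s_j=(s_{tj})_t$, $j=1,\dots,p$, are independent and strictly stationary, with mean zero, variance one and autocovariances $\gamma_j(k)$. Write $X$ and $S$ for the $p\times n$ matrices with columns $\mathbf x_t$ and $\mathbf s_t$, $t=1,\dots,n$. For any array $Y$, let $Y^\circ$ be obtained by standardizing each row to sample mean zero and sample variance one. Since locations and scales are not identifiable, the target is $S^\circ$.

A *cylinder function* depends on finitely many values of the sources. If $a$ is a function of the source paths, $a_t$ is its value at the paths shifted by $t$. Put $\partial_{tj}=\partial/\partial s_{tj}$ and $\mathcal F_{tj}=\sigma(s_{uj}:u\le t)$. We assume the following for each $j$.

- **(A1)** The $\sigma$-field $\bigcap_t\mathcal F_{tj}$ is trivial.
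- **(A2)** For every Lipschitz cylinder function $a$ of $s_j$, the process $(a_t)$ has a bounded spectral density.
- **(A3)** There is a square integrable function $\psi_j$ of the path $s_j$ such that
$$E(\partial_{tj}f)=E(f\psi_{tj})\tag{1}$$
for all bounded $C^1$ cylinder functions $f$ of $s_j$ with bounded derivatives.

Assumption (A3) says that the Fisher information is finite. The process $\psi_{tj}$ is the score used for dependent sources by Amari (2000). An iid source satisfies all three assumptions if its density $g$ has finite Fisher information, with $\psi_j=-g'/g$. Theorems 2 and 3 use (A2) only for the source itself.

## 3 ARMA-GARCH model

Let $z_t=\sigma_t\epsilon_t$ and $\sigma_t^2=\omega+\alpha z_{t-1}^2+\beta\sigma_{t-1}^2$, where the $\epsilon_t$ are iid standard normal, $\omega>0$, $\alpha,\beta\ge0$ and $\alpha+\beta<1$.

**Proposition 1.** *Every causal and invertible ARMA filter of the stationary process $z$ satisfies (A1)–(A3).*

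The case $\alpha=0$ gives Gaussian ARMA processes. Fourth moments need not be finite.

## 4 Components given by standard estimators

### 4.1 Two classes of estimators

Let $\mathcal Z$ be the Euclidean space of $p\times p$ matrices with zero diagonal. A *cross statistic* is a finite linear combination of terms
$$n^{-1/2}\sum_{t=1}^n a_ts_{tl},$$
where $a$ is a centered, square integrable function of the sources other than $s_l$.

**Definition 1.** An unmixing matrix estimator $\hat\Gamma$ is *cross-linear* if, with probability tending to one,
$$\Pi_n\hat\Gamma\Omega=D_n(I+\hat H_n/\sqrt n).$$
Here $\Pi_n$ is a random signed permutation matrix, $D_n$ is positive diagonal, and each entry of $\hat H_n\in\mathcal Z$ is a cross statistic plus $o_p(1)$.

Next, let $m_n$ be a finite vector of sample moments. Each coordinate is the sum over $t$ of a monomial of degree at most $d$ in $\mathbf s_t,\dots,\mathbf s_{t+\tau}$, divided by $n$. Fixed changes to the summation limits and to the divisor are allowed. Let $m(G)$ be the vector of expectations of these monomials for the process $G\mathbf s_t$, and put $m=m(I)$.

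**Definition 2.** A cross-linear estimator is a *moment estimator* if the sources have finite $d$th moments, $\sqrt n(m_n-m)=O_p(1)$, and $I+\hat H_n/\sqrt n=\Phi(m_n)$ with probability tending to one. Here $\Phi$ is a smooth map from a neighbourhood of $m$ to $I+\mathcal Z$, and $\Phi(m(G))G$ is diagonal for all $G$ near $I$.

The last condition says that the estimator unmixes correctly at the population level.

Consider gSOBI for ARMA-GARCH sources with finite eighth moments. Suppose that it is consistent and that its estimating equations have a nonsingular Jacobian. The equations are affine equivariant and polynomial in sample moments of degree at most four, so the implicit function theorem provides $\Phi$. Their linearization (Miettinen et al., 2018, Theorem 1) involves only the products
$$s_{tj}s_{t+\tau,l},\qquad s_{tj}s_{t+\tau,j}^2s_{tl},\qquad s_{tj}^2s_{t+\tau,j}s_{t+\tau,l},\qquad j\ne l.$$
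These give cross statistics because odd moments vanish. Thus gSOBI is a moment estimator. The expansions in Miettinen et al. (2015, 2016) show the same for SOBI, and for FOBI and JADE with iid data, under the conditions given there.

### 4.2 Asymptotic properties

Let $Y=(\hat\Gamma X)^\circ$ be the extracted components. The matrix $\Pi_n$ only matches their order and signs with those of the sources.

**Theorem 1.** *Assume (A1)–(A3), and let $\hat\Gamma$ be a moment estimator. Then, for each $j$,*
$$\sup_{B}\big|P\{(\Pi_nY)_j\in B\}-P\{(S^\circ)_j\in B\}\big|\to0,$$
*where the subscript denotes the $j$th row and $B$ ranges over all Borel subsets of $\mathbb R^n$.*

Any sign-invariant procedure applied to a component therefore has asymptotically the distribution it would have for the standardized source. The procedure may depend on $n$, and may include pretests, model selection and discontinuous estimators. It need not have a limiting distribution.

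To treat all components together, fix $\varepsilon>0$, let $\Xi$ be an independent standard normal element of $\mathcal Z$, and put
$$Y^\varepsilon=\{(I+\varepsilon\Xi/\sqrt n)Y\}^\circ .$$
This adds $\varepsilon^2$ to the limiting variance of each off-diagonal element of the estimator.

**Theorem 2.** *Assume (A1)–(A3), and let $\hat\Gamma$ be cross-linear. Then, for every $\varepsilon>0$,*
$$\sup_{B_1,\dots,B_p}\Big|P\{(\Pi_nY^\varepsilon)_j\in B_j\text{ for all }j\}-\prod_{j=1}^pP\{(S^\circ)_j\in B_j\}\Big|\to0 .$$

So separate analyses of the components are asymptotically independent, and each has its oracle distribution.

## 5 Extraction without identifiability

Two limitations remain. Prewhitened components have sample correlations exactly zero, so their joint law is singular with respect to that of $S^\circ$. Also, Definition 1 requires identifiability, and gSOBI can mislead without it. Take two Gaussian white noise sources, and use only the quadratic autocovariance at lag one. The gSOBI objective is then proportional to $Q_1+Q_2$, the sum of the volatility test statistics of Miettinen et al. (2018). Its values at two rotations $\pi/4$ apart converge to two distinct $\chi_2^2$ variables (see the proof of Theorem 4). The maximized sum therefore exceeds $\chi^2_2$ critical values too often.

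### 5.1 The estimator

Let $a^1,a^2,\dots$ list all finitely supported rational sequences. Insert zero sequences so that $a^r$ vanishes outside $[-r,r]$ and $\sum_k|a^r_k|\le r$. For a series $y$, put $y^r_t=\sum_ka_k^ry_{t+k}$. Let $\operatorname{av}$ denote the sum over those $t$ whose windows lie in $\{1,\dots,n\}$, divided by $n$. Define
$$M(Y)=\sum_{j\ne l}\sum_r2^{-r}\big|\operatorname{av}\,e^{\mathrm iy^r_{tj}}y_{tl}\big|,$$
$$J(Y)=\sum_{r_1,\dots,r_p}2^{-r_1-\dots-r_p}\Big|\operatorname{av}\prod_je^{\mathrm iy_{tj}^{r_j}}-\prod_j\operatorname{av}\,e^{\mathrm iy_{tj}^{r_j}}\Big| .$$
The second is a time series version of the contrast of Eriksson and Koivunen (2003).

We estimate scores by penalized score matching, following Cox (1985) and Chen and Bickel (2006). Let $k=\lfloor\log n\rfloor$, $\phi_t(y)=(\cos y_t^r,\sin y_t^r)_{r\le k}$ and $\phi_t'=\partial\phi_t/\partial y_t$. Let $\hat\beta$ minimize
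$$\operatorname{av}\{(\beta^T\phi_t)^2-2\beta^T\phi_t'\}+|\beta|^2/k .\tag{2}$$
Put $\hat\psi_t(y)=\hat\beta^T\phi_t$ for $k<t\le n-k$, and zero otherwise. Define $\hat\Delta(Y)\in\mathcal Z$ by $\hat\Delta(Y)_{jl}=n^{-1/2}\sum_t\hat\psi_t(y_j)y_{tl}$.

**Definition 3.** Let $X^{st}$ be the centered and whitened data. The components $Y^*$ are computed in three steps.

1. Let $\tilde Y=\tilde OX^{st}$, where $\tilde O$ minimizes $M(OX^{st})+n^{-1/4}J(OX^{st})$ over orthogonal matrices $O$.

2. Link $j$ and $l$ if $M(O_{jl}\tilde Y)\le n^{-3/8}$, where $O_{jl}$ rotates the $(j,l)$ plane by the angle $n^{-1/4}$. In each connected group with at least two members, apply an independent, uniformly distributed orthogonal transformation to the rows of $\tilde Y$. Call the result $Y$.

3. Let $\Xi,\Xi'$ be independent standard normal elements of $\mathcal Z$. For $v\in\mathcal Z$, put
$$\delta(v)=\hat\Delta\big[\{(I+(\Xi+v)/\sqrt n)Y\}^\circ\big].$$
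Define the linear map $\hat{\mathcal I}$ on $\mathcal Z$ by $\hat{\mathcal I}e=\{\delta(e)-\delta(-e)\}/2$ for the standard basis matrices $e$. Let $\hat N$ be the orthogonal projection onto the skew-symmetric matrices supported within the groups. Put $\hat\Sigma=\{(\hat{\mathcal I}+\hat{\mathcal I}^T)/2+\hat N\}^{-1}$, or the identity if the matrix in braces is not positive definite. Finally,
$$\Lambda=-\hat\Sigma\{\delta(0)-\hat{\mathcal I}\Xi\},\qquad Y^*=\{(I+(\Lambda+\hat\Sigma^{1/2}\Xi')/\sqrt n)Y\}^\circ .$$

### 5.2 Asymptotic properties

Write $j\sim l$ if $j=l$, or if $s_j$ and $s_l$ are Gaussian with the same autocovariances. Let $\mathcal H$ be the group of orthogonal matrices that act within the classes of size at least two and fix the other coordinates. Each $R\in\mathcal H$ preserves the law of the sources, so $RS$ cannot be told from $S$.

**Theorem 3.** *Assume (A1)–(A3). There are random signed permutation matrices $\Pi_n$ and random $R_n\in\mathcal H$ such that $\Pi_nY^*=\{I+O_p(n^{-1/2})\}(R_nS)^\circ$ and*
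$$\sup_B\big|P(\Pi_nY^*\in B)-P(S^\circ\in B)\big|\to0,$$
*where $B$ ranges over all Borel subsets of $\mathbb R^{p\times n}$.*

The method uses no knowledge of the source laws or of the number of Gaussian sources. The conclusion also covers statistics involving several components, such as tests of independence between them.

## 6 Tests for volatility clustering

Consider any p-value that is computed from a standardized series and is invariant under a change of sign. Suppose that, for the standardized sources, it is asymptotically uniform when $j$ lies in a nonempty set $J_0$, and tends to zero in probability otherwise. For example, the $Q$ test of Miettinen et al. (2018) has this property if the sources in $J_0$ are Gaussian white noise and the others are GARCH(1,1) with $\alpha>0$ and finite fourth moments.

Reject hypotheses in increasing order of p-value. Continue as long as the smallest remaining p-value is below $1-(1-\alpha_0)^{1/k}$, where $k$ is the number of remaining hypotheses.

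**Corollary 1.** *Apply this rule to $Y^*$ under the assumptions of Theorem 3, or to $Y^\varepsilon$ under those of Theorem 2. The probability that exactly the components outside $J_0$ are rejected tends to $1-\alpha_0$.*

Indeed, the p-values in $J_0$ converge jointly to independent uniform variables, and the others converge to zero.

These results concern fixed source laws, and this restriction cannot be removed. Put
$$T(y)=\frac1{2\sqrt n}\sum_{t=2}^n(y_t^2-1)(y_{t-1}^2-1),\qquad B_n=\{Y:T(y_1)+T(y_2)>0\}.$$
The set $B_n$ is invariant under signed permutations of the rows. Let $p=2$ and $\boldsymbol\mu=0$. Under $P_0$, both sources are Gaussian white noise and $\Omega=I$. Under $P_k$, $k=1,\dots,4$, the first source is instead ARCH(1) with $\alpha=h/\sqrt n$, and $\Omega$ is the rotation by $k\pi/4$.

**Theorem 4.** *For every sufficiently small $h>0$ there is $c>0$ such that every, possibly randomized, rule $X\mapsto Y$ satisfies*
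$$\liminf_n\max_{0\le k\le4}|P_k(Y\in B_n)-P_k(S^\circ\in B_n)|\ge c .$$

## 7 Conclusion

Under (A1)–(A3), a component extracted by a moment estimator can be analysed as if it were observed. With randomization this extends to all components, including unidentifiable Gaussian ones. Univariate theory for testing, ordering and model selection thus carries over to ICA without further calculation.

We give no rates of convergence and no numerical study. The method of Section 5 requires a nonconvex minimization and was designed for generality rather than speed. Whether the perturbation in Theorem 2 can be omitted for moment estimators remains open.

## Appendix

### Preliminaries

Constants $c$ may change from line to line. By (A1) each source is mixing, so the sources and any independent copies of them are jointly ergodic. If $(\xi_t)$ is centered with a bounded spectral density, and the random coefficients $b_t$ are independent of it, then
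$$E\Big|\sum_tb_t\xi_t\Big|^2\le c\sum_tE|b_t|^2 .\tag{3}$$

By conditioning and smooth truncation, (1) extends to every $C^1$ cylinder function $f$ of all the sources for which $f$, $\partial_{tj}f$ and $f\psi_{tj}$ are integrable. Taking $f=1$ gives $E\psi_{tj}=0$. Since $|E\partial_{tj}f|\le c\|f\|_\infty$, all finite-dimensional distributions have densities (Nualart, 2006, Lemma 2.1.1).

Bounded smooth cylinder functions are dense in $L^2$, and so are trigonometric polynomials with rational frequencies. To bound a total variation norm it suffices to use smooth, compactly supported test functions $F$.

**Lemma 1.** *Let $W_n$ be a vector of cross statistics. Then $W_n$ converges in law to a centered normal vector $W$, and its covariance matrix converges to that of $W$. For bounded continuous $g$,*
$$\sup_{|F_1|,\dots,|F_p|\le1}\Big|E\Big\{g(W_n)\prod_jF_j(s_j)\Big\}-Eg(W)\prod_jEF_j(s_j)\Big|\to0 .$$

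*Proof.* Let $\mathcal D_j$ consist of the bounded variables $d$ that, for some $k$, are $\mathcal F_{kj}$-measurable with $E(d\mid\mathcal F_{-k,j})=0$. By (A1) and martingale convergence, $\mathcal D_j$ is dense among the centered square integrable functions of $s_j$.

Consider a term $n^{-1/2}\sum a_ts_{tl}$. Approximate $a$ in $L^2$ by a linear combination of products $\prod_{j\in A}d_j$, with $d_j\in\mathcal D_j$ and $\emptyset\ne A\not\ni l$. This combination has finitely many nonzero autocovariances, hence a bounded spectral density. Then approximate $s_{0l}$ by an element of $\mathcal D_l$. By (3), applied twice, the term is approximated in $L^2$, uniformly in $n$. We may therefore assume that $W_n$ is a linear combination of terms
$$n^{-1/2}\sum_t\prod_{j\in A}d_{tj},\qquad |A|\ge2 .$$
Each summand is a finite sum of bounded martingale differences for the joint filtration. The partial sums thus differ by $O(1)$ from those of a stationary ergodic martingale difference sequence. The central limit theorem for such sequences (Billingsley, 1961) gives the first assertion.

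By tightness and trigonometric approximation, it remains to treat $g(w)=e^{\mathrm i\theta^Tw}$. Write $\theta^TW_n=\sum_AW_A$, grouping terms by $A$. Different groups are uncorrelated, so $Eg(W)=\prod_Ac_A$, where $c_A=\lim Ee^{\mathrm iW_A}$.

Replace the factors $e^{\mathrm iW_A}$ by $c_A$ one at a time, in decreasing order of $|A|$. When $A$ is treated, every other remaining factor, including each $F_j$, omits at least one source in $A$. Condition on the sources outside $A$, and apply the Cauchy–Schwarz inequality once for each $j\in A$. The error $e_A$ of the replacement then satisfies the box norm inequality
$$|e_A|^{2^{|A|}}\le E\prod_{\omega\in\{0,1\}^A}\mathcal C^{|\omega|}\big(e^{\mathrm iW_A^\omega}-c_A\big).$$
Here $\mathcal C$ is complex conjugation, and $W_A^\omega$ is computed from copy $\omega_j$ of source $j$, using two independent copies of each source. The variables $W_A^\omega$ are uncorrelated, and they are jointly asymptotically normal by the first part. Hence the right side tends to zero. It does not involve the $F_j$. ∎

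Define $\Delta_n\in\mathcal Z$ by $(\Delta_n)_{jl}=n^{-1/2}\sum_t\psi_{tj}s_{tl}$. Its entries are cross statistics. Let $\mathcal I$ be its limiting covariance operator.

**Lemma 2.** *Let $W_n$ be a vector of cross statistics that includes $\Delta_n$. Fix $u\in\mathcal Z$, and put $v=\lim E(W_n\langle u,\Delta_n\rangle)$. For smooth, compactly supported $\chi$, uniformly over measurable $|F|\le1$,*
$$E\{F(e^{u/\sqrt n}S)\chi(W_n)\}=E\{F(S)\chi(W_n-v)e^{\langle u,\Delta_n\rangle-\langle u,\mathcal Iu\rangle/2}\}+o(1).$$

*Proof.* Write $\langle u,\Delta_n\rangle=\lambda(W_n)$ with $\lambda$ linear, so that $\lambda(v)=\langle u,\mathcal Iu\rangle$. Let $V=n^{-1/2}\sum_{t,j,l}u_{jl}s_{tl}\partial_{tj}$ be the derivative along the flow $e^{\theta u/\sqrt n}S$. Since $u$ has zero diagonal, (1) gives $E(Vf)=E\{f\lambda(W_n)\}$.

Fix $\eta>0$. Replace each $a$ in $W_n$ by a centered cylinder function with bounded derivatives, and delete the boundary terms. By (3), this gives a smooth function $\tilde W_n$ of $S$ with $\limsup\|\tilde W_n-W_n\|_2\le\eta$. The variable $V\tilde W_n$ is an ergodic average, so it converges in $L^1$ to a constant $\tilde v$. Moreover,
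$$\tilde v=\lim E(V\tilde W_n)=\lim E(\tilde W_n\langle u,\Delta_n\rangle),\tag{4}$$
and hence $|\tilde v-v|\le c\eta$.

The function $g_\theta(w)=\chi(w-\theta v)\exp\{\theta\lambda(w)-\theta^2\lambda(v)/2\}$ satisfies $\partial_\theta g_\theta+v^T\nabla g_\theta=\lambda g_\theta$. Take $F$ smooth and compactly supported, and put $F_\theta=F(e^{(1-\theta)u/\sqrt n}S)$. Then $\partial_\theta F_\theta=-VF_\theta$. Integration by parts yields
$$\frac d{d\theta}E\{F_\theta g_\theta(\tilde W_n)\}=E\Big[F_\theta\big\{\nabla g_\theta(\tilde W_n)^T(V\tilde W_n-v)+g_\theta(\tilde W_n)\lambda(\tilde W_n-W_n)\big\}\Big].$$
The right side is at most $c\eta+o(1)$ in modulus, uniformly in $F$ and $\theta\in[0,1]$. Integrate over $\theta$. Replace $\tilde W_n$ by $W_n$ in the Lipschitz functions $g_0$ and $g_1$, and let $\eta\to0$. ∎

For the next lemma, let $\mathcal A_n$ be a $\sigma$-field with respect to which the sources are measurable. Let $\Xi\in\mathcal Z$ be independent of $\mathcal A_n$, with a smooth bounded density $q$. Consider
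$$G_n=I+n^{-1/2}\{K_n+\Xi+r_n(\Xi)\},\tag{5}$$
where the matrix $K_n=O_p(1)$ and the affine map $r_n$ are $\mathcal A_n$-measurable, and the coefficients of $r_n$ are $o_p(1)$. Let $\bar K_n$ be the off-diagonal part of $K_n$.

**Lemma 3.** *(i) With probability tending to one, $(G_nS)^\circ=(e^{U_n/\sqrt n}S)^\circ$, where $U_n=\bar K_n+\Xi+o_p(1)\in\mathcal Z$. The conditional law of $U_n$ given $\mathcal A_n$ is within $o_p(1)$ in total variation of the density $q(\cdot-\bar K_n)$.*

*(ii) Suppose that $\bar K_n=H_n+o_p(1)$, where the entries of $H_n$ are cross statistics. Then the conclusion of Theorem 2 holds with $(G_nS)^\circ$ in place of $\Pi_nY^\varepsilon$.*

*(iii) In the setting of (ii), let $(H,\Delta)$ be the limit of $(H_n,\Delta_n)$, put $Cu=E(H\langle u,\Delta\rangle)$, and define*
$$\rho(H,\Delta)=\int q(u-H+Cu)\,e^{\langle u,\Delta\rangle-\langle u,\mathcal Iu\rangle/2}\,du .$$
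*If $\rho(H,\Delta)=1$ almost surely, the total variation distance between the laws of $(G_nS)^\circ$ and $S^\circ$ tends to zero.*

*Proof.* Every matrix near $I$ is uniquely $e^de^w$, with $d$ diagonal and $w\in\mathcal Z$ both small. The map to $w$ is smooth, and its derivative at $I$ is the off-diagonal projection. Standardization removes $e^d$. Thus $U_n-\bar K_n$, as a function of $\Xi$, converges in probability to the identity in $C^1$ on compact sets. A change of variables gives (i).

By (i) and the continuity of translations in $L^1$, uniformly over $|F|\le1$,
$$EF\{(G_nS)^\circ\}=\int E\big[F\{(e^{u/\sqrt n}S)^\circ\}\,q(u-H_n)\big]\,du+o(1).$$
Let $W_n=(H_n,\Delta_n)$, with limit $W$. Insert a smooth, compactly supported factor $\kappa(u,W_n)\in[0,1]$ in the expectation. The mass removed converges to a number $\eta$, which can be made arbitrarily small. Apply Lemma 2 for each $u$ and use dominated convergence. This gives
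$$\limsup_n\sup_{|F|\le1}\big|EF\{(G_nS)^\circ\}-E\{F(S^\circ)\rho_\kappa(W_n)\}\big|\le\eta ,$$
where $\rho_\kappa$ is bounded and continuous and $0\le\rho_\kappa\le\rho$. The same calculation with $F=1$ gives $E\rho_\kappa(W)=1-\eta$.

For product functions $F$, Lemma 1 now proves (ii). Under the hypothesis of (iii), $E|1-\rho_\kappa(W_n)|\to\eta$, which proves (iii). ∎

Let $S_c$ be $S$ with its rows centered. Suppose that $Y=D_n(I+K_n/\sqrt n)S_c$, with $D_n\to I$ diagonal, and let $\Lambda_n=O_p(1)$. Take all of these to be $\mathcal A_n$-measurable. Conjugation by $D_n$ shows that
$$\{(I+(\Lambda_n+\Xi)/\sqrt n)Y\}^\circ=(G_nS)^\circ,\tag{6}$$
where $G_n$ has the form (5) with $K_n+\Lambda_n$ in place of $K_n$.

### Proof of Theorem 2

By Definition 1 and the ergodic theorem, $\Pi_nY=D_n'(I+\hat H_n/\sqrt n)S_c$ with a diagonal $D_n'\to I$. Given the data, $\Pi_n\Xi\Pi_n^T$ is standard normal in $\mathcal Z$. Apply (6) and Lemma 3(ii). ∎

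### Proof of Theorem 1

We show that the other sources supply the perturbation used in Theorem 2. Take $j=1$, and put $Z_n=\sqrt n(m_n-m)$. Let $h=(h_2,\dots,h_p)$ be the off-diagonal part of the first row of $\sqrt n\,\Phi(m+Z_n/\sqrt n)$. As a function of $Z_n$, it converges in $C^2$ on compact sets to a linear map $L$. For $\xi\in\mathbb R^{p-1}$ with $|\xi|\le1$, define the row
$$y^\theta=s_1+n^{-1/2}\sum_{l\ge2}(h_l+\theta\xi_l)s_l,\qquad 0\le\theta\le1 .$$
With probability tending to one, the extracted component is $(y^0)^\circ$.

*Directions in which $h$ moves.* Let $f_t$ be the vector of monomials in $m_n$, and put $\pi_l=\sum_t\partial_{0l}f_t$. Let $a$ be a centered cylinder function of $s_1$, and $b$ a cylinder function of $s_2,\dots,s_p$. Take both to be bounded, with two bounded continuous derivatives. We claim that the vectors $LE(ab\pi_l)$, $l\ge2$, span $\mathbb R^{p-1}$.

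Suppose that $w$ is orthogonal to all of them. Then, for $l\ge2$, the polynomial $w^TL\pi_l$ almost surely equals its conditional expectation given $s_2,\dots,s_p$. Since the sources have densities, it does not involve $s_1$. Now $\partial_{tl}\pi_1$ is a time shift of $\partial_{-t,1}\pi_l$. Hence $w^TL\pi_1$ involves only $s_1$, and $w^TLE(\pi_1s_{0l})=0$.

On the other hand, $\Phi(m(G))G$ is diagonal. Differentiating it in $G_{1l}$ at $I$ gives $LE(\pi_1s_{0l})=-e_l$, where $e_l$ is the coordinate vector of $h_l$. Thus $w=0$, which proves the claim.

Choose triples $(a^k,b^k,l_k)$, $k=1,\dots,p-1$, that give a basis. Omitting boundary terms, define the vector fields
$$V_k=n^{-1/2}\sum_ta_t^kb_t^k\,\partial_{t,l_k},\qquad V_k^*=n^{-1/2}\sum_ta^k_tb^k_t\,\partial_{t1}.$$
The variables $V_kZ_n$ and $V_k^*Z_n$ are ergodic averages and converge in $L^1$ to constants. The limit of $V_kZ_n$ is $E(a^kb^k\pi_{l_k})$. Let $T_n$ collect $Z_n$ and all these variables. Then $V_kT_n$ and $V_k^*T_n$ are bounded in $L^1$, because they are averages of bounded functions times polynomials of degree less than $d$.

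Given $\eta>0$, choose a smooth, compactly supported $\chi\in[0,1]$ such that $\limsup P\{\chi(T_n)\ne1\}\le\eta$. Choose it so that the matrix with columns $LV_kZ_n$ is uniformly invertible on its support.

*Integration by parts.* Put $\tilde V_k=V_k-n^{-1/2}(h_{l_k}+\theta\xi_{l_k})V_k^*$. In $y^\theta$, the displacement of $s_1$ exactly cancels that of $s_{l_k}$, so
$$\tilde V_ky^\theta=n^{-1/2}\sum_{l\ge2}(\tilde V_kh_l)\,s_l .$$
Let $A_n$ have columns $\tilde V_kh$. It is a smooth function of $T_n$. On the support of $\chi$ it converges in $C^1$ to the matrix with columns $LV_kZ_n$, uniformly in $\theta$ and $\xi$. For large $n$ we therefore have $\partial_\theta y^\theta=\sum_k(A_n^{-1}\xi)_k\tilde V_ky^\theta$ there. Hence, for smooth $F$,
$$\chi(T_n)\,\partial_\theta F(y^\theta)=\sum_k\{\alpha_k(T_n)V_k+n^{-1/2}\beta_k(T_n)V_k^*\}F(y^\theta).$$
The functions $\alpha_k$ and $\beta_k$ are supported in the support of $\chi$, and have $C^1$ norms at most $c_\eta|\xi|$.

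By (1), $E\{\alpha_kV_kF\}=E\{F(\alpha_k\delta_k-V_k\alpha_k)\}$, where
$$\delta_k=n^{-1/2}\sum_ta^k_t\,(b^k_t\psi_{t,l_k}-\partial_{t,l_k}b_t^k).$$
The factor in parentheses is independent of $s_1$, and $a^k$ is centered with a bounded spectral density. By (3), $\delta_k$ is bounded in $L^2$. For $n^{-1/2}V_k^*$, the corresponding term is $n^{-1}\sum_tb^k_t(a^k_t\psi_{t1}-\partial_{t1}a^k_t)$, which is bounded in $L^1$. Finally, $V_k\alpha_k$ and $V_k^*\beta_k$ have $L^1$ norms at most $c_\eta|\xi|$. Integrating over $\theta$ gives, uniformly in $\xi$,
$$\sup_{|F|\le1}|EF(y^1)-EF(y^0)|\le c_\eta|\xi|+2\eta+o(1).$$

Now let $\xi$ be the off-diagonal part of the first row of an independent $\Xi\in\mathcal Z$ with a smooth density supported in $\{|\Xi|\le\varepsilon\}$. With probability tending to one, $y^1$ is the first row of $\{I+(\hat H_n+\Xi)/\sqrt n\}S$. By Lemma 3(ii), the total variation distance between the laws of $(y^1)^\circ$ and $(S^\circ)_1$ tends to zero. Let first $\varepsilon\to0$ and then $\eta\to0$. ∎

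### Proof of Theorem 3

Let $\mathcal N\subset\mathcal Z$ be the Lie algebra of $\mathcal H$, that is, the skew-symmetric matrices supported within classes. Let $N$ be the orthogonal projection onto $\mathcal N$. Put
$$\mu_{jlr}(G)=E\big\{e^{\mathrm i(G\mathbf s)^r_{0j}}(G\mathbf s_0)_l\big\},\qquad j\ne l,$$
and let $\dot\mu_{jlr}(u)$ be its derivative at $I$ in the direction $u\in\mathcal Z$.

**Lemma 4.** *If $\dot\mu_{jlr}(u)=0$ for all $j,l,r$, then $u\in\mathcal N$. Moreover, $\ker\mathcal I=\mathcal N$.*

*Proof.* Let $\varphi_j(a)=E\exp(\mathrm i\sum_ka_ks_{kj})$. By independence, $\dot\mu_{jlr}(u)=0$ is the equation
$$u_{lj}\,\frac{\partial\varphi_j}{\partial a_0}(a)=u_{jl}\,\varphi_j(a)\sum_ka_k\gamma_l(k)$$
at $a=a^r$. By continuity it holds for all finitely supported $a$. Differentiating in $a_0$ at zero gives $u_{lj}=-u_{jl}$.

If $u_{jl}\ne0$, stationarity gives $\partial\varphi_j/\partial a_t=-\varphi_j\sum_ka_k\gamma_l(k-t)$ for every $t$. So $s_j$ is Gaussian with autocovariances $\gamma_l$. Exchanging $j$ and $l$ gives $j\sim l$. Hence $u\in\mathcal N$.

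If $\mathcal Iu=0$, then $\langle u,\Delta_n\rangle\to0$ in $L^2$, so the limit (4) vanishes for every $\tilde W_n$. For $\tilde W_n=n^{-1/2}\sum_t\{e^{\mathrm is_{tj}^r}-\varphi_j(a^r)\}s_{tl}$, that limit is $\dot\mu_{jlr}(u)$. Thus $u\in\mathcal N$. Conversely, for $u\in\mathcal N$ the flow preserves the law of $S$, so $E(V\tilde W_n)=0$. Approximating $\Delta_n$ in (4) gives $\mathcal Iu=0$. ∎

**Lemma 5.** *With probability tending to one, the groups in Step 2 are the classes of $\sim$ after relabelling, and*
$$\Pi_nY=D_n(I+K_n/\sqrt n)R_nS_c .$$
*Here $\Pi_n$ is a signed permutation matrix, $D_n\to I$ is diagonal, $K_n=O_p(1)$ and $N\bar K_n=o_p(1)$. The matrix $R_n$ is uniform on $\mathcal H$ and independent of the sources.*

*Proof.* By (3), the sample means and cross-correlations of the sources are $O_p(n^{-1/2})$. The sample variances tend to one, and for Gaussian sources the error is $O_p(n^{-1/2})$. Let the diagonal of $D_n$ contain the inverse sample standard deviation for each singleton class, and ones elsewhere. Then $D_n$ commutes with $\mathcal H$. Up to an orthogonal factor, which is absorbed in Step 1,
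$$X^{st}=(I+E_n)D_nS_c,\qquad E_n=O_p(n^{-1/2}),\qquad E_n-E_n^T=O_p(n^{-1}).$$
Evaluated at an affine image of $S$, both $M$ and $J$ are Lipschitz in the coefficients on bounded sets, with constants $O_p(1)$. Also, $M$ is invariant under signed permutations.

*Upper bound.* We claim that
$$\sup_{R\in\mathcal H}M(RX^{st})=O_p(n^{-1/2}).\tag{7}$$
By the Lipschitz property we may replace $RX^{st}$ by $RD_nS$. Its $j$th row is $g^T\mathbf s$, where $g$ is supported on the class $\mathcal K$ of $j$, and $|g|\le2$ with probability tending to one. For nonrandom values of $R$ and $D_n$ the rows are independent, so each average in $M$ has mean zero. It therefore suffices to bound $\sup_{|g|\le2}|\zeta_{r\nu}(g)|$, where $\zeta_{r\nu}(g)$ is the centered version of $\operatorname{av}\,e^{\mathrm i(g^T\mathbf s)^r_t}s_{t\nu}$. The case $\nu\in\mathcal K$ occurs only for Gaussian classes.

By Sobolev's inequality, this supremum is bounded by a constant times the sum of the $L^2(dg)$ norms of the derivatives of order at most $|\mathcal K|$. Each derivative has second moment at most $cr^c/n$, for the following reasons.

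- If $\nu\notin\mathcal K$, use (3). When $|\mathcal K|=1$, only one derivative and hence only second moments are needed.
- If $\nu\in\mathcal K$, use the Gaussian Poincaré inequality $\operatorname{var}f\le cE|\nabla f|^2$. Its constant is free of $n$ by (A2), and each variable enters at most $2r+1$ summands.

Summing with the weights $2^{-r}$ proves (7).

*Lower bound.* By Lemma 4, finitely many of the maps $\dot\mu_{jlr}$ are jointly injective on the skew-symmetric matrices $A\perp\mathcal N$. By the uniform ergodic theorem, the corresponding averages at $GX^{st}$ converge to $\mu_{jlr}(G)$ together with their first derivatives, uniformly on compact sets. Also, $\mu_{jlr}(GR)=\mu_{jlr}(G)$ for $R\in\mathcal H$. With (7), this gives $c,c'>0$ such that
$$M(e^ARX^{st})\ge c|A|-O_p(n^{-1/2}),\tag{8}$$
uniformly over $R\in\mathcal H$ and such $A$ with $|A|\le c'$.

*Consistency.* The function $J(OX^{st})$ converges uniformly to a continuous limit, which vanishes exactly when $O\mathbf s$ has independent components. Consider such an $O$. The Darmois–Skitovich theorem says that a variable entering two independent linear forms in independent variables is Gaussian. Apply it to linear functionals of the paths. It shows that a source is Gaussian if its column of $O$ has two nonzero entries.

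Moreover, $O\operatorname{diag}\{\gamma_j(k)\}O^T$ is diagonal for every $k$, so each row of $O$ is supported on sources with equal autocovariances. If a row has several nonzero entries, they all have modulus less than one, so each of their columns has a second nonzero entry. Hence each row is supported on one class, and $O$ is a signed permutation times an element of $\mathcal H$.

Comparing $\tilde O$ with $I$ gives $J(\tilde OX^{st})\le J(X^{st})+n^{1/4}M(X^{st})=o_p(1)$. By compactness and the inverse function theorem, $\Pi_n\tilde O=e^AR$, with $R\in\mathcal H$ and a skew-symmetric $A\perp\mathcal N$ tending to zero. Now compare $\tilde O$ with $\Pi_n^{-1}R$. By (7), (8) and the Lipschitz property of $J$,
$$c|A|\le O_p(n^{-1/2})+O_p(n^{-1/4})|A| .$$
Thus $A=O_p(n^{-1/2})$.

*Step 2.* After relabelling, (7) shows that $M(O_{jl}\tilde Y)=O_p(n^{-1/2})$ if $j\sim l$. Otherwise (8) shows that it is at least $cn^{-1/4}-O_p(n^{-1/2})$. So the classes are recovered. Step 2 then multiplies $\Pi_n\tilde Y$ by an independent uniform $R'\in\mathcal H$. The product $R_n=R'R$ is uniform and independent of the sources, and
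$$\Pi_nY=e^{R'AR'^T}(I+R_nE_nR_n^T)D_nR_nS_c .$$
The matrix $R'AR'^T$ is orthogonal to $\mathcal N$, and $R_nE_nR_n^T$ is symmetric up to $O_p(n^{-1})$. Moving $D_n$ to the left completes the proof. ∎

**Lemma 6.** *For each fixed $u\in\mathcal Z$, $\hat\Delta\{(e^{u/\sqrt n}S)^\circ\}=\Delta_n+\mathcal Iu+o_p(1)$.*

*Proof.* First take $u=0$. Fix a source and drop its index. Put $\bar\psi_t=E(\psi_t\mid\mathcal F_{t+k})$ and
$$\zeta(d)=\operatorname{av}\{d\,\phi_t'(ds)-\phi_t(ds)\bar\psi_t\}.$$
The $t$th summand is $\mathcal F_{t+k}$-measurable. By (1) it has conditional mean zero given $\mathcal F_{t-1}$. So summands more than $k$ apart are uncorrelated, and $E|\zeta(d)|^2\le ck^c/n$ for $d\in[1/2,2]$. The Lipschitz constant of $\zeta$ on this interval has expectation at most $ck^c$. A grid of mesh $n^{-1/4}$ therefore gives $\sup_d|\zeta(d)|=O_p(k^cn^{-1/4})$.

The standardized source is $y=\hat d(s-\bar s)$, with $\hat d\to1$. Centering only rotates each cosine–sine pair by a constant angle. Write $\|\cdot\|_n^2$ for the average square. Up to a term free of $\beta$, criterion (2) equals
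$$\|\beta^T\phi(y)-\bar\psi/\hat d\|_n^2-2\beta^T\tilde\zeta+|\beta|^2/k,\qquad|\tilde\zeta|=|\zeta(\hat d)|/\hat d .$$
For any fixed, finitely supported $\beta_0$, it follows that
$$\|\hat\psi-\bar\psi/\hat d\|_n^2\le\|\beta_0^T\phi(y)-\bar\psi/\hat d\|_n^2+|\beta_0|^2/k+2|\beta_0||\tilde\zeta|+k|\tilde\zeta|^2 .$$
By martingale convergence, $\|\bar\psi-\psi\|_n=o_p(1)$. By the ergodic theorem, the right side tends to $E\{\beta_0^T\phi_0(s)-\psi_0\}^2$, which can be made arbitrarily small. The $2k$ boundary terms are negligible. Hence $n^{-1}\sum_t(\hat\psi_t-\psi_t)^2=o_p(1)$.

Now $\hat\psi_{tj}$ depends only on $s_j$. Applying (3) conditionally on $s_j$ gives $n^{-1/2}\sum_t(\hat\psi_{tj}-\psi_{tj})s_{tl}=o_p(1)$. Centering $s_l$ contributes $\sqrt n\,\bar s_l\cdot n^{-1}\sum_t\hat\psi_{tj}=o_p(1)$, and its scale factor tends to one. This proves the case $u=0$.

For general $u$, fix $z\in\mathcal Z$ and $\eta>0$. Apply Lemma 2 with $W_n=\Delta_n$. Let $F(S)$ be the indicator of $|\hat\Delta(S^\circ)-z-\mathcal Iu|>2\eta$. Let $\chi\ge0$ be supported within $\eta$ of $z$, and equal to one within $\eta/2$ of $z$. The right side of Lemma 2 tends to zero by the case $u=0$. So the event that $|\Delta_n-z|\le\eta/2$ and the error in the lemma exceeds $3\eta$ has vanishing probability. Finitely many choices of $z$ and the tightness of $\Delta_n$ finish the proof. ∎

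We now prove the theorem. Step 3 is equivariant in law under signed permutations, because $\hat\psi(-y)=-\hat\psi(y)$. So we may take $\Pi_n=I$. The process $R_n\mathbf s$ has the same law as $\mathbf s$, and from now on we use it as the source process.

Fix $v$. By (6) and Lemma 3(i), $\delta(v)=\hat\Delta\{(e^{U_n/\sqrt n}S)^\circ\}$ with probability tending to one, where $U_n=\bar K_n+v+\Xi+o_p(1)$. Up to a vanishing total variation error, $U_n$ has a uniformly bounded conditional density given the sources. Lemma 6 and dominated convergence over bounded sets of $u$ therefore give
$$\delta(v)=\Delta_n+\mathcal I(\bar K_n+v+\Xi)+o_p(1).$$
Thus $\hat{\mathcal I}\to\mathcal I$. By Lemma 4, $\hat\Sigma\to\Sigma=(\mathcal I+N)^{-1}$, and $\Sigma\mathcal Iu=u-Nu$. Consequently,
$$\bar K_n+\Lambda=N\bar K_n-\Sigma\Delta_n+o_p(1)=-\Sigma\Delta_n+o_p(1).$$

By (6), $Y^*=(G_nS)^\circ$, with $G_n$ of the form (5) and noise $\Sigma^{1/2}\Xi'$. The difference between $\hat\Sigma$ and $\Sigma$ is absorbed in $r_n$. Since $G_n=I+O_p(n^{-1/2})$, the first assertion follows.

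For the second, apply Lemma 3(iii) with $q$ the $\mathrm N(0,\Sigma)$ density and $H=-\Sigma\Delta$. Then $Cu=Nu-u$, and $N\Delta=0$ almost surely. The integrand defining $\rho$ is
$$q(Nu+\Sigma\Delta)\,e^{\langle u,\Delta\rangle-\langle u,\mathcal Iu\rangle/2}=q(u-\Sigma\Delta),$$
as is seen by completing the square. Hence $\rho=1$. ∎

### Proof of Theorem 4

Let $y^{(k)}$ be the projection of the data on the direction with angle $k\pi/4$. The law of the first ARCH observation tends to the standard normal law in total variation. A Taylor expansion of the conditional normal densities gives, under $P_0$,
$$\log(dP_k/dP_0)=hT(y^{(k)})-h^2/2+o_p(1).$$
The variables $T(y^{(k)})$ converge jointly to centered normal variables $T_k$ with covariances $\cos^4\{(k-k')\pi/4\}$. This covariance matrix is nonsingular, and $\operatorname{var}(\frac14\sum_kT_k)=3/8$. Standardizing or whitening the data changes each statistic by $o_p(1)$. Indeed, the expected summand has zero derivative with respect to these adjustments, which are $O_p(n^{-1/2})$.

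The likelihood ratios and their limits have mean one, so the ratios are uniformly integrable. Thus the total variation distance between $\frac14\sum_{k\ge1}P_k$ and $P_0$, as laws of $X$, tends to
$$\tfrac12E\Big|\tfrac14\sum_ke^{hT_k-h^2/2}-1\Big|=h\sqrt{3/(16\pi)}+o(h).$$
This bounds the limiting difference between the two probabilities of $\{Y\in B_n\}$, for any rule.

For the sources, $P_0(S^\circ\in B_n)\to1/2$. By Le Cam's third lemma, for $k\ge1$,
$$P_k(S^\circ\in B_n)\to P\{\mathrm N(h,2)>0\}=\tfrac12+h\sqrt{4/(16\pi)}+o(h).$$
For small $h$ this difference exceeds the preceding bound. At least one of the five errors is then asymptotically at least half of the gap. ∎

### Proof of Proposition 1

The source $s_t=\sum_{k\ge0}c_kz_{t-k}$ is a causal function of iid variables, so (A1) follows from Kolmogorov's zero–one law.

Replace $\epsilon_0$ by an independent copy, and mark the resulting variables with a prime. The GARCH recursion gives $E|\sigma_t^2-\sigma_t'^2|\le c(\alpha+\beta)^{t-1}$ for $t\ge1$. Since $|\sigma_t-\sigma_t'|^2\le|\sigma_t^2-\sigma_t'^2|$, we get $\sum_t\|s_t-s_t'\|_2<\infty$. The same holds for every Lipschitz cylinder function. For causal functions of iid variables, this summability implies absolutely summable autocovariances (Wu, 2005). This proves (A2).

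Given the past, $(z_0,\dots,z_m)$ has a density that is a product of normal densities. Differentiating its logarithm in $z_0$ shows that (1) holds for $z$, with
$$\psi^z_0=\frac{\epsilon_0}{\sigma_0}+\alpha z_0\sum_{k\ge1}\beta^{k-1}\frac{1-\epsilon_k^2}{\sigma_k^2}.$$
The series converges in $L^2$ because $\sigma_k^2\ge\omega$.

Let $z_t=\sum_{k\ge0}c^*_ks_{t-k}$ be the inverse filter, and put $\psi_0=\sum_kc^*_k\psi_k^z$. Both filters are absolutely summable. Truncating the first filter shows that $E\{f(s)\psi_k^z\}=\sum_tc_{t-k}E(\partial_tf)$. Since $\sum_kc_k^*c_{t-k}$ equals one for $t=0$ and zero otherwise, $E(f\psi_0)=E(\partial_0f)$. This proves (A3). ∎
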